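# Truncate or Reweight? Sharp Limits of Prediction from Nearby Residuals in Densely Sampled Squared Exponential Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**—The posterior mean of a Gaussian process (GP) is a kernel-weighted sum of its training residuals. The error-informed GP (EIGP) framework of Yang et al. accelerates cooperative prediction by reading only the residuals whose kernel similarity to the query is at least $\rho$. This paper determines the best accuracy that any use of these residuals can give. We assume a correctly specified squared exponential prior in fixed dimension, with inputs independent of the function and the noise. Each agent's data cover a large neighborhood of the query with signal-to-noise density $\Lambda\to\infty$. For $\rho=\Lambda^{-\gamma}$, the truncated sum of EIGP has mean squared loss $\Lambda^{1-2\gamma}$, up to logarithmic factors. An explicit reweighting of the same residuals has vanishing loss as soon as $\gamma>1/\pi^2$. This constant is optimal: for $\gamma\le1/\pi^2$, no function of the retained residuals, even pooled over polylogarithmically many agents, is asymptotically better than the prior mean. We identify the limit of the optimal loss across this transition and its exact exponent beyond it. The accuracy of the untruncated model is attainable, up to logarithmic factors, exactly when $\gamma\ge\gamma_*\approx0.795$, whereas plain truncation needs $\gamma\ge1$.

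## I. Introduction

Gaussian process regression [2] is a common tool for learning unknown functions in multi-agent systems. Even after training, an exact prediction involves every stored sample of every participating agent. Real-time operation therefore calls for predictions that read only part of each model.

Yang, Dai, Cheng, Huang and Shi [1] address this need with EIGP. They write the posterior mean as a kernel-weighted sum of cached training residuals and retain the terms whose kernel value is at least $\rho$. The truncated sum serves both as a fast prediction and as the basis of the score by which agents choose collaborators. Their guarantee rests on a bound for the omitted terms that is proportional to $\rho$ times their number [1, Lemma 1]. It leaves open how much the truncation really loses, and how much a better use of the retained residuals could recover.

Approximations of the same sum go back at least to the tree method of Shen, Ng and Seeger [3]. Murray [4] argued that simple approximations of that kind cannot work well. Other approaches obtain locality by changing the model, through covariance tapering [5], compactly supported kernels [6] or refitting on nearest neighbors [7]. The closest recent result is due to Kassi, Stankewitz and Szabó [8], who truncate the squared exponential covariance matrix of $N$ samples in dimension $m$. They prove contraction guarantees at a cutoff of $\sqrt{2\log N}$ length scales, and a negative result below $(\log N)^{-1/(2m)}$ length scales. These works analyze particular approximations. We know of no earlier sharp bound over all predictors that read the nearby residuals of the exact model.

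We obtain such bounds for a correctly specified squared exponential prior with exogenous inputs. The data must have signal-to-noise density $\Lambda\to\infty$, up to logarithmic factors, within $4\log^2\Lambda$ length scales of the query (Assumptions 1 and 2). Let $r=\sqrt{2\log(1/\rho)}$ be the retained radius in length scales. There are four results.

First, the truncated sum of [1] has mean squared loss $\Lambda\rho^2$ up to logarithmic factors, for $r$ between a constant and any fixed multiple of $\sqrt{\log\Lambda}$. At a fixed threshold, it therefore diverges as the data become denser.

Second, the smallest loss achievable from the same residuals is, uniformly in $r$,

$$
\mathbb P\Big(\chi_m>2\big(r-\tfrac1\pi\sqrt{2\log\Lambda}\,\big)\Big)+o(1),
$$

where $\chi_m$ is the norm of a standard normal vector in $\mathbb R^m$ and the prior variance is one.

Third, for $\rho=\Lambda^{-\gamma}$ with $\gamma>1/\pi^2$, the smallest loss is $\Lambda^{-\psi(\gamma)}$ up to logarithmic factors, where

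$$
\psi(\gamma)=\max_{\theta\ge0}\Big\{4\sqrt\gamma\,\theta-2\theta^2-\frac4\pi\int_0^\theta(1-s\operatorname{arccot}s)\,ds\Big\}.\tag{1}
$$

It is attained by replacing the kernel in the truncated sum with a radial window that does not depend on the input locations.

Fourth, the same limits bind every selection and aggregation rule over polylogarithmically many agents, including the greedy and adaptive rules of [1].

Several classical ideas enter the proofs. Property 1 is a form of the link between inverse covariance matrices and cross-validation residuals [10]. Lemma 1 uses the norming set method [11]. The function in Lemma 2 is, up to a linear term, the logarithm of a spectral factor from Wiener's prediction theory [12]. Lemma 3 discretizes its zero density, as is customary for Beurling–Malliavin multipliers [13], [14].

Section II sets up the problem. Section III contains the results and their proofs. Section IV evaluates the exponents, and Section V discusses limitations.

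## II. Preliminaries and Problem Statement

### A. Notation

We write $|\cdot|$ for the Euclidean norm and $B(x,r)$ for the closed ball. Limits are taken as $\Lambda\to\infty$, and inequalities are asserted for large $\Lambda$. Throughout,

$$
\Omega=\sqrt{2\log\Lambda},\qquad r_c=\Omega/\pi,\qquad h=\Omega^{-6}.
$$

Constants $c,C>0$ may change between occurrences. They do not depend on $\Lambda$, the noise level or the inputs. We write $X\doteq Y$ if $\Omega^{-C}\le X/Y\le\Omega^C$. A quantity is *negligible* if it is $O(\Lambda^{-j})$ for every $j$. The Fourier transform is $\hat g(\xi)=(2\pi)^{-m/2}\int g(x)e^{-\mathrm i\xi\cdot x}dx$.

### B. Gaussian Process Regression

We choose units in which the length scale and the prior variance equal one, and we place the query at the origin.

**Assumption 1.** The function $f$ is a centered GP on $\mathbb R^m$, with $m$ fixed and covariance $\kappa(x-x')$, where $\kappa(x)=e^{-|x|^2/2}$. Each agent $i=1,\dots,n$ stores finitely many deterministic inputs $x_{i,p}$ and outputs $y_{i,p}=f(x_{i,p})+\omega_{i,p}$. The noises are independent $\mathcal N(0,\sigma^2)$ variables with $\sigma>0$, independent of $f$.

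Random inputs that are independent of $f$ and the noise are covered by conditioning.

**Assumption 2.** There is a constant $A>0$ such that each measure $\nu_i=\sigma^{-2}\sum_p\delta_{x_{i,p}}$ satisfies

- (a) $\nu_i(B(x,1))\le\Lambda\Omega^A$ for all $x$;
- (b) $\nu_i(B(x,h))\ge\Lambda\Omega^{-A}$ for all $|x|\le\Omega^4$.

*Remark 1.* Take $N$ uniform samples in a fixed cube, a fixed interior query and a fixed noise level. Let the length scale be $\ell=(\log N)^{-3}$, or $\ell=N^{-c}$ with $0<c<1/m$. By Chernoff's bound and a union bound, the rescaled dataset satisfies Assumption 2 with $\Lambda=N\ell^m$, with probability tending to one. Remark 4 treats a fixed length scale.

Let $K_i$ be the Gram matrix of agent $i$. Put $\bar K_i=K_i+\sigma^2I$ and $\alpha_i=\bar K_i^{-1}\mathbf y_i$. The training residuals equal $-\sigma^2\alpha_i$ [1, Property 1], so we work with $\alpha_i$. For $\rho=e^{-r^2/2}$, the retained indices are $\mathbb I_i=\{p:|x_{i,p}|\le r\}$. The exact and the truncated predictions are

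$$
\mu_i=\sum_p\kappa(x_{i,p})\alpha_{i,p},\qquad
\tilde\mu_i=\sum_{p\in\mathbb I_i}\kappa(x_{i,p})\alpha_{i,p}.
$$

The threshold $\rho=\Lambda^{-\gamma}$ corresponds to $r=\sqrt\gamma\,\Omega$.

The reproducing kernel Hilbert space $\mathcal H$ of $\kappa$ consists of real analytic functions and has norm

$$
\|g\|_{\mathcal H}^2=(2\pi)^{-m/2}\int|\hat g(\xi)|^2e^{|\xi|^2/2}d\xi .
$$

Restriction to a line does not increase this norm. The Cauchy–Schwarz inequality in Fourier space gives, for every unit vector $e$ and $k\ge0$,

$$
|\partial_e^kg(x)|\le\sqrt{2^kk!}\,\|g\|_{\mathcal H}.\tag{2}
$$

Let $\phi_m(x)=(2/\pi)^{m/4}e^{-|x|^2}$. The map $u\mapsto g=\phi_m*u$ is an isometry of $L^2$ onto $\mathcal H$ that sends $\phi_m$ to $\kappa$. Moreover,

$$
\hat g=(2\pi)^{m/4}e^{-|\xi|^2/4}\hat u,\qquad
\int_{|x|>a}\phi_m^2\,dx=\mathbb P(\chi_m>2a)\quad(a\in\mathbb R).\tag{3}
$$

### C. Objective

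We study the loss of the truncated sum, the optimal loss of one agent, and the optimal prediction error of the network:

$$
\begin{aligned}
T_i(r)&=\mathbb E(\mu_i-\tilde\mu_i)^2,\\
L_i(r)&=\inf_\Psi\mathbb E\big(\mu_i-\Psi((\alpha_{i,p})_{p\in\mathbb I_i})\big)^2,\\
R(r)&=\inf_\Psi\mathbb E\big(f(0)-\Psi((\alpha_{i,p})_{i\le n,\,p\in\mathbb I_i})\big)^2 .
\end{aligned}
$$

Here $\Psi$ ranges over all measurable functions and may depend on all input locations. By joint Gaussianity, both infima are attained by linear functions. Both are nonincreasing in $r$ and at most one.

*Remark 2.* The scores, selections and aggregation weights of [1] depend only on the retained residuals and the input locations. Hence $R(r)$ bounds the mean squared error of every EIGP variant from below, on every communication graph. For vector outputs with independent coordinates, this applies to each coordinate.

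## III. Limits of Error-Informed Prediction

We omit the agent index when only one agent is involved.

### A. Loss Quantification

A *window* is a function $w$ that vanishes for $|x|>r$. Its loss is $\mathcal L[w]=\mathbb E(\mu-\sum_pw(x_p)\alpha_p)^2$. The window of EIGP is $\kappa\mathbf 1_{|x|\le r}$.

**Property 1.** Under Assumption 1,

$$
\mathcal L[w]=\min_{g\in\mathcal H}\Big\{\|g\|_{\mathcal H}^2+\int(\kappa-w-g)^2d\nu\Big\},\tag{4}
$$

$$
L(r)=\min_{g\in\mathcal H}\Big\{\|\kappa-g\|_{\mathcal H}^2+\int_{|x|>r}g^2d\nu\Big\}
=1-\operatorname{Var}\big(f(0)\mid y_p,\ p\notin\mathbb I\big).\tag{5}
$$

*Proof.* The covariance of $\alpha$ is $\bar K^{-1}$. For every vector $v$, the formula for the optimal value of kernel ridge regression gives

$$
\mathbb E(v^\top\alpha)^2=v^\top\bar K^{-1}v=\min_g\Big\{\|g\|_{\mathcal H}^2+\sigma^{-2}\sum_p(v_p-g(x_p))^2\Big\}.
$$

This proves (4). To obtain $L(r)$, fix $v_p=\kappa(x_p)$ for $p\notin\mathbb I$ and minimize over the other entries. This removes the terms with $p\in\mathbb I$. Replacing $g$ by $\kappa-g$ gives the first form in (5). Applying the ridge formula to the remaining samples gives the second. ∎

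Thus the unavoidable loss equals the variance that the *omitted* samples could explain on their own. We next pass from sample values to pointwise values. Put $k=\lceil\Omega^2\rceil$ and $\eta=(k!)^{-1/2}$, which is negligible.

**Lemma 1.** Let $Q$ be an axis-parallel cube with center $x$ and half-side $1/\Omega$. Let the finite set $Z\subset Q$ meet every ball of radius $h$ contained in $Q$. For $g\in\mathcal H$ and $z,z'\in Q$ with $|z-z'|\le6h$,

$$
\sup_Q|g|\le2\max_Z|g|+3\eta\|g\|_{\mathcal H},\qquad
|g(z)-g(z')|\le\frac C\Omega\max_Z|g|+3\eta\|g\|_{\mathcal H}.\tag{6}
$$

If Assumption 2 holds and $|x|\le\Omega^4-1$, then

$$
|g(x)|\le\Omega^C\Lambda^{-1/2}\Big(\int_Qg^2d\nu\Big)^{1/2}+3\eta\|g\|_{\mathcal H}.\tag{7}
$$

*Proof.* Let $P$ be the Taylor polynomial of $g$ at $x$ of degree $k-1$. By (2), $|g-P|\le\eta\|g\|_{\mathcal H}$ on $Q$. Markov's polynomial inequality in each coordinate gives

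$$
\sup_Q|\nabla P|\le\sqrt m\,k^2\Omega\sup_Q|P|\le C\Omega^5\sup_Q|P|.
$$

Hence $P$ changes by at most $C\Omega^{-1}\sup_Q|P|$ over distances $O(h)$. Every point of $Q$ is within $(\sqrt m+1)h$ of $Z$, so $\sup_Q|P|\le2\max_Z|g|+2\eta\|g\|_{\mathcal H}$. Both inequalities in (6) follow.

By Assumption 2(b), every ball of radius $h$ in $Q$ contains an input at which $g^2\le\Omega^A\Lambda^{-1}\int_Qg^2d\nu$. Taking these inputs as $Z$ proves (7). ∎

**Theorem 1.** Let Assumptions 1 and 2 hold, and fix $b>0$. Uniformly for $1/\Omega\le r\le b\Omega$,

$$
T(r)\doteq\Lambda\rho^2 .
$$

*Proof.* Take $g=0$ in (4) and sum Assumption 2(a) over shells of unit width. This gives

$$
T\le\int_{|x|>r}e^{-|x|^2}d\nu\le C\Lambda\Omega^A\sum_{j\ge0}(r+j+1)^me^{-(r+j)^2}\le\Omega^C\Lambda\rho^2 .
$$

For the lower bound, let $g$ be the minimizer in (4) and put $\epsilon=(T\Omega^A/\Lambda)^{1/2}$. Let $Q$ be the cube of Lemma 1 centered at $re_1$. Let $Z$ consist of the inputs in $Q$ at which $|g-\kappa\mathbf 1_{|x|>r}|\le\epsilon$. By Assumption 2(b), $Z$ meets every ball of radius $h$ in $Q$. Since $r\le b\Omega$, we have $\kappa\le C\rho$ on $Q$, and so $\max_Z|g|\le C\rho+\epsilon$.

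Choose $z,z'\in Z$ within distance $h$ of $(r-2h)e_1$ and $(r+2h)e_1$, respectively. Then $|g(z)|\le\epsilon$ and $g(z')\ge\rho/2-\epsilon$. By (6),

$$
\rho/2-2\epsilon\le C\Omega^{-1}(\rho+\epsilon)+3\eta\sqrt T .
$$

Since $\eta\sqrt T\le\epsilon$, it follows that $\epsilon\ge c\rho$. ∎

### B. An Extremal Potential

The optimal windows and the converse both come from one analytic function. For $\operatorname{Im}z>0$, define

$$
\Xi(z)=\log\frac{z+\Omega}{z-\Omega},\qquad
\Theta(z)=-\frac{\mathrm i}{2\pi}\int_0^z\zeta\,\Xi(\zeta)\,d\zeta,\qquad U=\operatorname{Re}\Theta,
$$

where $-\pi<\operatorname{Im}\Xi<0$. The function $\Theta$ extends continuously to the real axis, and we set $U(\bar z)=U(z)$. Also define

$$
q(\xi)=\tfrac14\min(|\xi|^2,\Omega^2),\qquad
M(t)=\frac1{2\pi^2}\int_0^ts\log\Big|\frac{s+\Omega}{s-\Omega}\Big|\,ds\quad(t\ge0).
$$

The function $M$ is strictly increasing, and $M(t)\sim r_ct/\pi$ as $t\to\infty$.

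**Lemma 2.** For $z=\xi+\mathrm iy$ with $y>0$:

- (a) $U(z)=\int_0^\infty\log|1-z^2/t^2|\,dM(t)$.
- (b) $U(z)\ge U(\xi)=-q(\xi)$.
- (c) $r_cy-\Omega^2/4\le U(z)\le r_cy$.
- (d) $\operatorname{Re}\Theta''(z)\ge-1/2$ and $U(z)\ge U(\mathrm iy)-\xi^2/4$.
- (e) $\Theta(\mathrm i\theta\Omega)=\pi^{-1}\Omega^2\int_0^\theta s\operatorname{arccot}s\,ds$ for $\theta\ge0$.
- (f) $\Theta(z)\to-z^2/4$ uniformly on bounded subsets of the closed upper half-plane.

*Proof.* On the real axis, $\operatorname{Re}\Xi$ is odd and $\operatorname{Im}\Xi=-\pi\mathbf 1_{(-\Omega,\Omega)}$ is even. Closing the contour in the upper half-plane therefore gives

$$
\int_0^\infty\frac{2z}{z^2-t^2}\,dM(t)
=\frac1{2\pi^2}\int_{\mathbb R}\frac{zt\,\Xi(t)}{z^2-t^2}\,dt
=-\frac{\mathrm iz\,\Xi(z)}{2\pi}=\Theta'(z).
$$

Both sides of (a) vanish as $z\to0$ along the imaginary axis, so (a) follows by integration.

On the real axis, $\operatorname{Re}\Theta'=-q'$. The integrand in (a) increases with $y$. This proves (b).

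At infinity, $\Theta'(z)=-\mathrm ir_c+O(|z|^{-2})$. Hence $U-r_cy$ is a bounded harmonic function with boundary values $-q$, and the maximum principle gives (c).

For (d), compute

$$
\operatorname{Re}\Theta''=\frac1{2\pi}\operatorname{Im}\Big(\Xi-\frac\Omega{z+\Omega}-\frac\Omega{z-\Omega}\Big)\ge-\frac12,
$$

and integrate twice, using that $U$ is even in $\xi$. Part (e) follows from $\Xi(\mathrm iy)=-2\mathrm i\operatorname{arccot}(y/\Omega)$. Part (f) follows from $\Xi\to-\mathrm i\pi$. ∎

Suppose that $r=\sqrt\gamma\,\Omega$ with $\gamma>1/\pi^2$. Substituting $y=\theta\Omega$ and using (e) gives

$$
\min_{y\ge0}\ \exp\big(y^2/2-U(\mathrm iy)-(r-r_c)y\big)=\Lambda^{-\psi(\gamma)/2}.\tag{8}
$$

The objective in (1) has a positive derivative at zero and tends to $-\infty$. The minimum in (8) is therefore attained at $y_*=\theta\Omega$, where $\theta>0$ depends only on $\gamma$.

Define $t_j$ by $M(t_j)=j$, and let

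$$
G(z)=\prod_{j\ge1}(1-z^2/t_j^2).
$$

This is an even entire function with only real zeros.

**Lemma 3.** There is an absolute constant $C_0$ such that, for $z=\xi+\mathrm iy$ with $y\ne0$,

$$
\big|\log|G(z)|-U(z)\big|\le C_0\log\big(2+|z|+1/|y|\big),\tag{9}
$$

and, for real $\xi$,

$$
|G(\xi)|\le(2+|\xi|)^{C_0}e^{-q(\xi)},\qquad G(\xi)\to e^{-\xi^2/4}.\tag{10}
$$

For each fixed $\Lambda$, the function $|G(z)|e^{-r_c|y|}$ has at most polynomial growth on $\mathbb C$.

*Proof.* Put $D=M-\lfloor M\rfloor$. Since $M'(t)\le Ct^2/\Omega$ on $[0,\Omega/2]$, we have $0\le D(t)\le\min(1,Ct^3/\Omega)$ for all $t\ge0$, and $t_1\to\infty$. Integration by parts in Lemma 2(a) gives

$$
\log|G(z)|-U(z)=\int_0^\infty D(t)\operatorname{Re}\Big(\frac1{t-z}+\frac1{t+z}-\frac2t\Big)dt.\tag{11}
$$

The range $t\le2|z|$ contributes at most $C\log(2+|z|+1/|y|)$ in absolute value. For $t>2|z|$, the bracket has modulus at most $3|z|^2/t^3$, so this range contributes $O(1)$. This proves (9). The growth statement follows from (9), Lemma 2(c) and the fact that $|G(\xi+\mathrm iy)|$ increases with $|y|$.

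For real $\xi$, put $y_0=(2+|\xi|)^{-3}$. The bound $|\Xi(\xi+\mathrm iy)|\le\pi+\log(1+2|\xi|/y)$ gives $\int_0^{y_0}|\Theta'(\xi+\mathrm iy)|\,dy\le C$. Thus $U(\xi+\mathrm iy_0)\le C-q(\xi)$. Since $|G(\xi)|\le|G(\xi+\mathrm iy_0)|$, inequality (9) yields the bound in (10) after enlarging $C_0$.

Finally, dominated convergence in (11) at $z=\mathrm i$, together with Lemma 2(f), gives $\sum_j\log(1+t_j^{-2})\to1/4$. As $t_1\to\infty$, this implies $\sum_jt_j^{-2}\to1/4$, and hence the limit in (10). ∎

### C. Optimal Reweighting

We use the Paley–Wiener–Schwartz theorem [15, Theorem 7.3.1]. It states that an entire function on $\mathbb C^m$ bounded by a polynomial in $|\zeta|$ times $e^{r|\operatorname{Im}\zeta|}$ is the Fourier transform of a distribution supported in $B(0,r)$.

If an even entire function $W$ of one variable obeys such a bound, then so does $W(\sqrt{\zeta\cdot\zeta})$, because

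$$
\big(\operatorname{Im}\sqrt{\zeta\cdot\zeta}\,\big)^2=\tfrac12\big(|\zeta\cdot\zeta|-\operatorname{Re}\,\zeta\cdot\zeta\big)\le|\operatorname{Im}\zeta|^2 .
$$

In that case, the inverse transform of $W(|\xi|)$ is supported in $B(0,r)$.

**Lemma 4.** Let Assumptions 1 and 2(a) hold.

- (i) For fixed $a\in\mathbb R$, $\ \limsup L(r_c+a)\le\mathbb P(\chi_m>2a)$.
- (ii) For $r=\sqrt\gamma\,\Omega$ with fixed $\gamma>1/\pi^2$, there is a radial window $w$, depending only on $m,A,\Lambda,\gamma$, with $\mathcal L[w]\le\Omega^C\Lambda^{-\psi(\gamma)}$.

*Proof.* For a continuous window $w$, put $v=\kappa-w$. In (4), choose $\hat g=\hat v\mathbf 1_{|\xi|\le\Omega}$. The Sobolev inequality on unit cubes and Assumption 2(a) give $\int(v-g)^2d\nu\le C\Lambda\Omega^A\|v-g\|_{H^m}^2$. Since $e^{2q}=\Lambda$ for $|\xi|>\Omega$, we obtain

$$
\mathcal L[w]\le(2\pi)^{-m/2}\int_{|\xi|\le\Omega}|e^q\hat v|^2d\xi+C\int_{|\xi|>\Omega}|\xi|^{A+2m}|e^q\hat v|^2d\xi.\tag{12}
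$$

(i) The claim is trivial for $a\le0$. For $a>0$, fix a smooth real function $u$ supported in $B(0,a)$, and define

$$
\hat w(\xi)=(2\pi)^{m/4}G(|\xi|)\hat u(\xi).
$$

Then $w$ is the convolution of $u$ with a distribution supported in $B(0,r_c)$. It is therefore a smooth window for $r=r_c+a$.

By (10) and (3), $e^q\hat v\to(2\pi)^{m/4}(\hat\phi_m-\hat u)$ pointwise. By (10), $|e^q\hat v|$ is also bounded by a rapidly decreasing function that does not depend on $\Lambda$. The right side of (12) thus tends to $\|\phi_m-u\|_2^2$. Letting $u$ approach $\phi_m\mathbf 1_{B(0,a)}$ in $L^2$ proves (i).

(ii) Put $a=r-r_c$, and fix an integer $l>C_0+A+2m$. Let $\Gamma$ be the positively oriented boundary of the strip $|\operatorname{Im}\zeta|<y_*$. Following Hermite's interpolation formula, define

$$
F(z)=G(z)\Big(\frac{\sin(az/l)}{az/l}\Big)^l,\qquad
W(z)=\frac1{2\pi\mathrm i}\int_\Gamma\frac{e^{-\zeta^2/2}}{F(\zeta)}\,\frac{F(\zeta)-F(z)}{\zeta-z}\,d\zeta.\tag{13}
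$$

For $\zeta=\xi\pm\mathrm iy_*$, we have $|\sin(a\zeta/l)|\ge e^{ay_*/l}/4$. Together with (9), Lemma 2(d) and (8), this gives

$$
\big|e^{-\zeta^2/2}/F(\zeta)\big|\le(\Omega+|\xi|)^Ce^{-\xi^2/4}\Lambda^{-\psi(\gamma)/2}.\tag{14}
$$

So $W$ is entire. By symmetry, it is even and real on the real axis.

The difference quotient in (13) has modulus at most $|F(\zeta)|+|F(z)|$ if $|\zeta-z|\ge1$. Otherwise, the maximum principle bounds it by $2\max_{|z'-z|\le1}|F(z')|$. Hence $|W(z)|e^{-r|\operatorname{Im}z|}$ has polynomial growth. The formula $\hat w(\xi)=W(|\xi|)$ thus defines a radial $w$ supported in $B(0,r)$.

For real $\xi$, Cauchy's formula gives

$$
e^{-\xi^2/2}-W(\xi)=\frac{F(\xi)}{2\pi\mathrm i}\int_\Gamma\frac{e^{-\zeta^2/2}}{F(\zeta)(\zeta-\xi)}\,d\zeta .
$$

Since $a\ge l$ for large $\Lambda$, the bounds (10) and (14) imply

$$
|e^q\hat v|\le\Omega^C\Lambda^{-\psi(\gamma)/2}(2+|\xi|)^{C_0-l}.
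$$

In particular, $\hat w$ is integrable and $w$ is continuous. Substitution in (12) proves (ii). ∎

### D. Converse Bound

By (5), a small loss requires a function that is close to $\kappa$ in $\mathcal H$ and very small outside the retained ball. We rule out such functions by testing them along a line.

**Lemma 5.** Fix a function $V$ that is analytic on $\operatorname{Im}z>-1/2$ and satisfies $|V(z)|\le C(1+|z|)^{-2}$ there. For $s\in\mathbb R$ and $g$ in the one-dimensional space $\mathcal H$, put

$$
Y_s(z)=V(z)\exp\big(-\Theta(z+\mathrm i/\Omega)+\mathrm i(s-r_c)z\big),\qquad
J_s(g)=\frac1{\sqrt{2\pi}}\int_{\mathbb R}\hat g\,Y_s\,d\xi .
$$

Then

$$
|J_s(g)|\le C\|g\|_{\mathcal H},\tag{15}
$$

$$
|J_s(g)|\le C\Omega\Lambda^{1/2}\Big(\sup_{[s,\,s+\Omega^4/2]}|g|+e^{-\Omega^3/2}\|g\|_{\mathcal H}\Big).\tag{16}
$$

*Proof.* By Lemma 2(b), $|Y_s(\xi)|\le|V(\xi)|e^{\xi^2/4}$. The Cauchy–Schwarz inequality gives (15).

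By Lemma 2(c), for all $y\ge-1/\Omega$,

$$
|Y_s(\xi+\mathrm iy)|\le C(1+|\xi|)^{-2}\Lambda^{1/2}e^{-sy}.
$$

Let $\tau(t)=(2\pi)^{-1}\int Y_s(\xi)e^{-\mathrm i\xi t}d\xi$. Shifting the contour to height $y$ gives $|\tau(t)|\le C\Lambda^{1/2}e^{y(t-s)}$. Letting $y\to\infty$ shows that $\tau(t)=0$ for $t<s$. Taking $y=-1/\Omega$ gives $|\tau(t)|\le C\Lambda^{1/2}e^{-(t-s)/\Omega}$. Since $J_s(g)=\int g\tau\,dt$ and $\sup|g|\le\|g\|_{\mathcal H}$, inequality (16) follows. ∎

**Lemma 6.** Let $g\in\mathcal H$, $\epsilon\in[0,1]$ and $r\ge0$ depend on $\Lambda$. Suppose that $\|\kappa-g\|_{\mathcal H}\le\epsilon$ and that, for some constant $C_1>0$ and some negligible $\eta'$,

$$
|g(x)|\le\Omega^{C_1}\Lambda^{-1/2}\epsilon+\eta'
\quad\text{whenever}\quad r+2\sqrt m/\Omega\le|x|\le\Omega^4-1.\tag{17}
$$

- (i) If $r\le r_c+a$ with $a$ fixed, then $\liminf\epsilon^2\ge\mathbb P(\chi_m>2a)$.
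- (ii) If $r=\sqrt\gamma\,\Omega$ with fixed $\gamma>1/\pi^2$, then $\epsilon^2\ge\Omega^{-C}\Lambda^{-\psi(\gamma)}$.

*Proof.* (i) Replace $\Lambda$ by $\Lambda\Omega^{-2C_1-4}$, and redefine $\Omega$ and $r_c$ accordingly. This changes $r_c$ by $O(\log\Omega/\Omega)$ and shrinks the shell in (17). We may therefore assume that $r\le r_c+a+o(1)$ and that $|g|\le2\Omega^{-2}\Lambda^{-1/2}$ on the shell.

Write $g=\phi_m*u$, so that $\|u\|_2\le2$. Pass to a subsequence that realizes the lower limit and along which $u$ converges weakly to some $u^\infty$. Fix $a'>a$, a unit vector $e$ and a point $z\perp e$. The restriction $g_z(t)=g(z+te)$ equals $\phi_1*u_z$, where

$$
u_z(t)=\int_{e^\perp}\phi_{m-1}(z-z')\,u(z'+te)\,dz' .
$$

For $m=1$, read this as $u_z(t)=u(te)$. The map $u\mapsto u_z$ is bounded on $L^2$, so $u_z$ converges weakly to $u_z^\infty$.

Take $v\in C_c^\infty(0,\infty)$, and apply Lemma 5 with $V(\zeta)=\int v(t)e^{\mathrm i\zeta t}dt$ and $s=r_c+a'$. For $t\in[s,s+\Omega^4/2]$, the point $z+te$ lies in the shell. Hence (16) gives $J_s(g_z)\to0$.

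On the other hand, Lemma 2(f) shows that $e^{-\xi^2/4}Y_s(\xi)\to V(\xi)e^{\mathrm ia'\xi}$. The convergence is dominated by $|V|$, so it holds in $L^2$. By (3),

$$
J_s(g_z)\to(2\pi)^{1/4}\int u_z^\infty(t+a')\,v(t)\,dt .
$$

This integral therefore vanishes for all $v$ and $z$. Gaussian translates span a dense subspace of $L^2(e^\perp)$, so $u^\infty=0$ almost everywhere on $\{x\cdot e>a'\}$. Using a countable dense set of directions, we find that $u^\infty=0$ almost everywhere on $\{|x|>a'\}$. Weak lower semicontinuity and (3) give

$$
\liminf\epsilon^2\ge\|\phi_m-u^\infty\|_2^2\ge\mathbb P(\chi_m>2a').
$$

Letting $a'\downarrow a$ proves (i).

(ii) Restrict $g$ and $\kappa$ to the first coordinate axis. Take $V(z)=(1-\mathrm iz)^{-2}$ and $s=r+2\sqrt m/\Omega$. Applying (15) to $\kappa-g$ and (16) to $g$ gives

$$
|J_s(\kappa)|\le\Omega^C\epsilon+\eta'',\tag{18}
$$

where $\eta''$ is negligible.

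To bound $|J_s(\kappa)|$ from below, put

$$
S(\zeta)=-\zeta^2/2-\Theta(\zeta)+\mathrm i(r-r_c)\zeta .
$$

By Lemma 2(e) and (8), $e^{S(\mathrm iy_*)}=\Lambda^{-\psi(\gamma)/2}$ and $S'(\mathrm iy_*)=0$. Shift the integral that defines $J_s(\kappa)$ to height $y_*-1/\Omega$, which the Gaussian decay permits. This yields

$$
J_s(\kappa)=e^{O(1)}\Lambda^{-\psi(\gamma)/2}\int_{\mathbb R}
\frac{e^{S(\xi+\mathrm iy_*)-S(\mathrm iy_*)}\;e^{\mathrm i(1+2\sqrt m)\xi/\Omega}}{(1+y_*-1/\Omega-\mathrm i\xi)^2}\,d\xi .
$$

The function $S''(\zeta)$ depends only on $\zeta/\Omega$. Hence $S(\xi+\mathrm iy_*)-S(\mathrm iy_*)\to-c_*\xi^2/2$, where $c_*=1+\Theta''(\mathrm iy_*)$ does not depend on $\Lambda$. By Lemma 2(d) and (e), $c_*$ is real and at least $1/2$. By Lemma 2(d), the numerator has modulus at most $e^{-\xi^2/4}$.

Dominated convergence now shows that $y_*^2$ times the integral tends to $\sqrt{2\pi/c_*}$. Thus $|J_s(\kappa)|\ge c\,\Omega^{-2}\Lambda^{-\psi(\gamma)/2}$. Comparison with (18) proves (ii). ∎

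### E. Sharp Prediction Guarantees

**Theorem 2.** Under Assumptions 1 and 2,

$$
\sup_{r\ge0}\Big|L(r)-\mathbb P\big(\chi_m>2(r-r_c)\big)\Big|\to0,\qquad r_c=\frac{\sqrt{2\log\Lambda}}\pi.\tag{19}
$$

Moreover, let $\rho=\Lambda^{-\gamma}$ with $\gamma>0$ fixed. If $\gamma\le1/\pi^2$, then $L(r)\to1$. If $\gamma>1/\pi^2$, then

$$
L(r)\doteq\Lambda^{-\psi(\gamma)},\tag{20}
$$

and the window defined by (13) attains this order.

*Proof.* Let $g$ be the minimizer in (5), and put $\epsilon=\sqrt{L(r)}$. Then $\|\kappa-g\|_{\mathcal H}\le\epsilon$ and $\|g\|_{\mathcal H}\le2$. For $x$ in the shell of (17), the cube of Lemma 1 lies outside $B(0,r)$. Hence (7) implies (17).

Lemmas 4 and 6 now give (20), as well as $L(r_c+a)\to\mathbb P(\chi_m>2a)$ for each fixed $a$. These functions of $a$ are monotone with values in $[0,1]$, and the limit decreases continuously from one to zero. The convergence is therefore uniform, which is (19). The case $\gamma\le1/\pi^2$ corresponds to $r\le r_c$. ∎

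*Remark 3.* By (5), equation (19) also solves an extrapolation problem. If all samples within radius $r_c+a$ of the query are removed, the posterior variance at the query tends to $\mathbb P(\chi_m\le2a)$. Thus $r_c$ is, up to $o(1)$, the radius of the largest hole whose center the GP still reconstructs. Related worst-case limits for extrapolating entire functions are studied in [9].

Finally, we allow all agents to pool their retained residuals.

**Theorem 3.** Let Assumptions 1 and 2 hold.

(i) If $n\le\Omega^A$, then (19) holds with $R$ in place of $L$. For $\rho=\Lambda^{-\gamma}$ with fixed $\gamma>1/\pi^2$,

$$
R(r)\doteq\Lambda^{-\min\{\psi(\gamma),\,1\}}.
$$

In comparison, each untruncated prediction satisfies $\mathbb E(f(0)-\mu_i)^2\doteq\Lambda^{-1}$.

(ii) If $n\le\Lambda^\vartheta$ and $\rho=\Lambda^{-\gamma}$, with fixed $0<\vartheta<1$ and $0<\gamma\le(1-\vartheta)/\pi^2$, then $R(r)\to1$.

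*Proof.* The optimal predictor has the form $\sum_ic_i^\top\alpha_i$, where $c_{i,p}=0$ for $p\notin\mathbb I_i$. Put

$$
\beta_i=\bar K_i^{-1}c_i,\qquad g_i=\sum_p\beta_{i,p}\,\kappa(\cdot-x_{i,p}),\qquad g=\sum_ig_i,\qquad s_i=\sigma|\beta_i| .
$$

The predictor equals $\sum_i\beta_i^\top\mathbf y_i$. Independence of the noises gives

$$
R=\|\kappa-g\|_{\mathcal H}^2+\sum_is_i^2.\tag{21}
$$

For $p\notin\mathbb I_i$, the constraint $c_{i,p}=0$ reads $g_i(x_{i,p})=-\sigma^2\beta_{i,p}$. Hence $\int_{|x|>r}g_i^2d\nu_i\le s_i^2$. By Assumption 2(a), the row sums of $K_i$ are at most $C\sigma^2\Lambda\Omega^A$. Therefore

$$
\|g_i\|_{\mathcal H}^2=\beta_i^\top K_i\beta_i\le C\Lambda\Omega^As_i^2 .
$$

Apply (7) to each $g_i$, and recall that $\eta$ is negligible. On the shell of (17), we obtain

$$
|g|\le\Omega^C\Lambda^{-1/2}\sum_is_i\le\Omega^C\sqrt{nR/\Lambda}.\tag{22}
$$

In case (ii), Lemma 6(i) applies with $\Lambda^{1-\vartheta}$ in place of $\Lambda$, with $\epsilon=\sqrt R$ and $a=0$. Hence $R\to1$.

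In case (i), Lemma 6 applies directly. It gives $\liminf R(r_c+a)\ge\mathbb P(\chi_m>2a)$, and $R\ge\Omega^{-C}\Lambda^{-\psi(\gamma)}$ for $\gamma>1/\pi^2$. In addition, (21) and the Cauchy–Schwarz inequality give

$$
1=\langle\kappa-g,\kappa\rangle_{\mathcal H}+\sum_{i,p}\beta_{i,p}\kappa(x_{i,p})
\le\sqrt R\,\Big(1+\sum_i\int\kappa^2d\nu_i\Big)^{1/2}.
$$

Thus $R\ge\Omega^{-C}/\Lambda$. This step does not use the constraint on $c_i$, so the same bound holds for $\Sigma_i=\mathbb E(f(0)-\mu_i)^2$.

For the upper bounds, let $g^\circ(x)=\operatorname{Cov}(f(x),f(0)\mid\mathbf y_i)$. Direct substitution gives

$$
g^\circ(0)=\Sigma_i=\|g^\circ\|_{\mathcal H}^2+\int(g^\circ)^2d\nu_i .
$$

Inequality (7) at the origin yields $\Sigma_i\le\Omega^C\Lambda^{-1/2}\Sigma_i^{1/2}$, and so $\Sigma_i\doteq\Lambda^{-1}$. By orthogonality, $R\le\Sigma_1+L_1$. Theorem 2 now supplies the matching upper bounds, and uniformity in $r$ follows from monotonicity as before. ∎

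*Remark 4.* A fixed threshold also fails on a fixed domain with a fixed length scale. Suppose that Assumption 2(b) holds only for centers in a fixed open set that meets the sphere $|x|=r$, with $r>0$ fixed. The lower bound in Theorem 1 uses a single cube on that sphere, so $T(r)\doteq\Lambda$ still holds. The functions $g$ in (5) and (21) are bounded in $\mathcal H$. By (7) and the derivation of (22), they tend to zero on an open set when $n\le\Omega^A$. Every weak limit is analytic, and is therefore zero. Hence $L(r)\to1$ and $R(r)\to1$.

## IV. Numerical Evaluation of the Exponents

The stationarity condition in (1) gives the parametrization

$$
\sqrt\gamma=\theta+\frac{1-\theta\operatorname{arccot}\theta}\pi,\qquad
\psi=2\theta^2+\frac2\pi\big(\theta-\arctan\theta-\theta^2\operatorname{arccot}\theta\big),\qquad\theta>0 .
$$

The function $\psi$ is strictly increasing for $\gamma>1/\pi^2$. It equals one at $\theta\approx0.802$, which gives $\gamma_*\approx0.795$. Since $\int_0^\infty(1-s\operatorname{arccot}s)\,ds=\pi/4$, the choice $\theta=\sqrt\gamma$ in (1) shows that $\psi(\gamma)>2\gamma-1$. Reweighting thus improves on truncation by a power of $\Lambda$ throughout this range.

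The proof of [1, Lemma 1] bounds $|\mu-\tilde\mu|$ by a multiple of $\rho\,\nu(\{|x|>r\})$. Under Assumption 2, the square of this quantity is at least $\Omega^{-C}\Lambda^{2-2\gamma}$. Table I compares the three exponents. Its entries are evaluations of the formulas above, not simulation results.

**Table I.** Exponent $E$ of the squared loss $\Lambda^{-E}$ at $\rho=\Lambda^{-\gamma}$. Negative entries mean divergence.

| $\gamma$ | Bound of [1], at best | Truncated sum | Optimal use of the residuals |
|---|---|---|---|
| $1/\pi^2\approx0.101$ | $-1.80$ | $-0.80$ | $0$ |
| $1/4$ | $-1.5$ | $-0.5$ | $0.12$ |
| $1/2$ | $-1$ | $0$ | $0.49$ |
| $\gamma_*\approx0.795$ | $-0.41$ | $0.59$ | $1$ |
| $1$ | $0$ | $1$ | $1.37$ |
| $3/2$ | $1$ | $2$ | $2.32$ |

Reweighting reduces the critical radius for vanishing loss by the factor $\sqrt2/\pi\approx0.45$. It reduces the radius needed for the accuracy of the untruncated model, up to logarithmic factors, by $\sqrt{\gamma_*}\approx0.89$. The retained volume shrinks by the $m$-th powers of these factors. Theorems 2 and 3 show that neither factor can be improved.

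## V. Conclusion

For dense data and a squared exponential prior, we have determined how far the fast prediction of [1] can be improved using the residuals it retains. A different window lowers the critical exponent of the threshold from $1/2$ to $1/\pi^2$. At or below that exponent, the retained residuals are asymptotically useless for prediction. Selection or aggregation among polylogarithmically many agents does not change this.

The results are asymptotic, and their constants depend on the dimension. The lower bounds do not cover methods that read raw outputs or precomputed summaries of the omitted residuals. We have not determined whether a retained set other than a ball can be smaller, or whether the dependence on the number of agents in Theorem 3(ii) is sharp.

## References

[1] Z. Yang, X. Dai, J. Cheng, Y. Huang, and P. Shi, "Quality or quantity? Error-informed selective online learning with Gaussian processes in multi-agent systems: Extended version," arXiv:2601.14275, 2026.

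[2] C. E. Rasmussen and C. K. I. Williams, *Gaussian Processes for Machine Learning*. MIT Press, 2006.

[3] Y. Shen, A. Y. Ng, and M. Seeger, "Fast Gaussian process regression using KD-trees," in *Advances in Neural Information Processing Systems 18*, 2005.

[4] I. Murray, "Gaussian processes and fast matrix-vector multiplies," ICML Workshop on Numerical Mathematics in Machine Learning, 2009.

[5] R. Furrer, M. G. Genton, and D. Nychka, "Covariance tapering for interpolation of large spatial datasets," *J. Comput. Graph. Statist.*, vol. 15, 2006.

[6] X. Xiang, W. Dai, M. G. Genton, and W. Wang, "Rate-preserving shrinking-support Gaussian process prediction," arXiv:2609.31284, 2026.

[7] R. Allison, T. Maciazek, and A. Stephenson, "The theory and practice of highly scalable Gaussian process regression with nearest neighbours," arXiv:2604.07267, 2026.

[8] O. Kassi, B. Stankewitz, and B. Szabó, "Posterior contraction rates for banded approximations of Gaussian processes," arXiv:2611.16482, 2026.

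[9] D. Batenkov, L. Demanet, and H. N. Mhaskar, "Stable soft extrapolation of entire functions," *Inverse Problems*, vol. 35, 2019.

[10] O. Dubrule, "Cross validation of kriging in a unique neighborhood," *Mathematical Geology*, vol. 15, 1983.

[11] H. Wendland, *Scattered Data Approximation*. Cambridge University Press, 2004.

[12] N. Wiener, *Extrapolation, Interpolation, and Smoothing of Stationary Time Series*. MIT Press, 1949.

[13] A. Beurling and P. Malliavin, "On Fourier transforms of measures with compact support," *Acta Math.*, vol. 107, 1962.

[14] P. Koosis, *The Logarithmic Integral II*. Cambridge University Press, 1992.

[15] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, 2nd ed. Springer, 1990.
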